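# Greedy top-down induction learns random log-depth decision trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

The decision tree learners used in practice grow a tree from the top, repeatedly splitting on a variable of highest purity gain. We prove that this procedure learns random logarithmic depth decision trees in polynomial time from uniform random examples, provided that near-ties in the gain are broken at random. The tolerance defining a near-tie may be any positive constant. For a target of depth $d$ on $n$ variables and any $\epsilon\ge n^{-1/50}$, the greedy tree reaches error $\epsilon$ at depth $O(d+\log(1/\epsilon))$. The number of examples is polynomial in $2^d$, $1/\epsilon$ and $\log n$, even with random classification noise.

Keywords: decision trees, CART, ID3, average-case learning

## 1 Introduction

CART [4], ID3 and C4.5 [14] choose each split for its immediate effect on the purity of the labels. They are very successful in practice, although they fail on parity functions and the best known worst-case bound for learning size-$s$ trees from random examples is $n^{O(\log s)}$ [8]. Jackson and Servedio [11] showed that *random* log-depth trees can be learned in polynomial time under the uniform distribution, and they hoped that average-case analysis might lead toward practical algorithms. Their algorithm is quite unlike the heuristics: it computes Fourier coefficients exactly and tests whether the numerators are odd. It leaves open whether greedy splitting itself learns a typical tree.

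Existing analyses of the heuristics do not answer this question. The boosting bounds of Kearns and Mansour [12] and the sufficient impurity decrease condition of Chi et al. [6] are useful when a single split removes a substantial fraction of the impurity. For a random tree of size $s$ that fraction is only about $1/s$. The results of Brutzkus, Daniely and Malach [5], Syrgkanis and Zampetakis [16], and Tan, Klusowski and Balasubramanian [17] concern targets with few relevant variables, whereas a random log-depth tree may depend on all $n$.

Fiat and Pechyony [10] treat read-once DNF formulas and threshold functions. For monotone targets, Blanc, Lange and Tan [2] give quasipolynomial upper bounds and superpolynomial lower bounds on the size of the greedy tree; see [15] for recent work on product distributions. Finally, Blanc et al. [1] construct depth-$d$ targets on which the heuristics need depth $2^{\Omega(d)}$, even under smoothed product distributions.

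### 1.1 Our approach and results

We analyze CART with one change. At each node it chooses at random among the variables whose score is within a small random tolerance of the best. The tolerance is at most $\eta$, an arbitrarily small positive constant. Randomizing the choice among good splits is a familiar device, used by Dietterich [7] and, in another form, in random forests [3]. There is no lookahead, backtracking or pruning.

Our main result (Theorem 11) is that this algorithm learns random log-depth trees in polynomial time, in both the uniform and the complete model of [11]. To our knowledge it is the first polynomial bound for impurity-based splitting on typical decision trees.

The proof has to allow for constant mistakes. The children of the root have gains of the same order as the root, so the algorithm may skip the root and work inside a subtree that the input never reaches. We show that such mistakes correct themselves. Each query below the root changes the root's correlation with the label by the full correlation of the queried variable, with a random sign. No competing correlation can more than double in one step. A short run of favorable answers therefore brings the root into a near-tie. We then show that the root is likely to be chosen unless long paths of nodes are being skipped, and that random leaf labels make such paths rare.

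The first part of this argument holds for arbitrary labels. It gives depth $O(d^2)$, at constant error, on *every* read-once tree of depth $d$ (Corollary 6). The deterministic greedy rule can need depth $2^{\Omega(d)}$ on such trees (Proposition 7).

We do not settle the case $\eta=0$ for random trees. The algorithm of [11] also handles their balanced model and every inverse polynomial error, which our theorem does not.

Section 2 describes the models, and Section 3 gives the Fourier identities we use. Section 4 presents the algorithm. Sections 5 through 7 analyze it, and Section 8 lists open questions.

## 2 Preliminaries

Inputs lie in $\{-1,1\}^n$, labels lie in $\{-1,1\}$, and logarithms are base 2. The *depth* of a tree is the largest number of queries on a path; this is one more than the convention in [11]. "Node" means internal node. A tree is *non-redundant* if no variable repeats on a path, and *read-once* if no variable repeats at all. A *chain* is a set of nodes lying on one root-to-leaf path.

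Fix a constant $c$ and let $d\le c\log n$. We use two models from [11].

- In the *complete* model, the complete tree of depth $d$ receives a uniformly random non-redundant assignment of variables and independent uniform leaf labels.
- In the *uniform* model, the target is drawn uniformly from all non-redundant trees of depth at most $d$.

The following lemma lets us treat them together. Let $T$ be the complete binary tree of depth $d$. A *$b$-partition* divides its leaves into *blocks* of size at most $b$, each of which is the leaf set of a subtree.

**Lemma 1** *There is a constant $b=b(c)$ such that, for large $n$ and outside an event of probability $1/n$, either model can be generated by choosing a $b$-partition and then, independently:*

1. *a uniform label for each block, shared by its leaves;*
2. *a uniform non-redundant assignment $v\mapsto x_{\pi(v)}$ of variables to the nodes of $T$;*
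3. *a uniform sign $\xi_v$ for each node.*

*The target is $f(x)=g\big((\xi_vx_{\pi(v)})_v\big)$, where $g(y)$ is computed by the labeled tree $T$ with a separate variable $y_v$ at each node $v$.*

**Proof:** Both models are invariant under exchanging the children of a node, so the signs do not change the distribution. For the complete model take $b=1$.

In the uniform model, conditioned on the shape, the variables and leaf labels are independent and uniform. Extend each early leaf to a complete subtree with random non-redundant variables and constant label. This gives the required description, apart from the bound on block sizes.

A position with $a$ levels remaining can be filled by at least $(n/2)^{2^a-1}$ trees, two of which are leaves. So a block of size greater than $b$ occurs with probability at most $2^{d+1}(n/2)^{-b}$. Take $b=\lceil c\rceil+2$. ■

We use Erdős's form of the Littlewood–Offord inequality [9]: a sum of $N$ nonzero numbers with independent uniform signs takes any given value with probability at most $N^{-1/2}$.

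## 3 Fourier properties of read-once trees

Let $G$ be computed by a read-once tree of depth at most $d$, and identify each node $v$ with its variable $y_v$. For uniform $y$, write

$$\hat G(S)=E\Big[G(y)\prod_{v\in S}y_v\Big],\qquad c_v=\hat G(\{v\}),\qquad M=\max_v|c_v|.$$

We set $M=0$ if there are no nodes. Fixing $y_v$ deletes $v$ and one of its subtrees, leaving another read-once tree. The next lemma is the read-once case of the Fourier expansion of Kushilevitz and Mansour [13].

**Lemma 2**

1. *For nonempty $S$, $\hat G(S)=0$ unless $S$ is a chain. If $S$ is a chain with lowest node $v$, then $\hat G(S)=\pm c_v$.*
2. *If $M=0$ then $G$ is constant. Otherwise $M\ge2^{-d}$.*
3. *Suppose $y_v$ is fixed. The coefficient of each ancestor of $v$ changes by $\pm c_v$, with opposite signs for the two values of $y_v$. The coefficient of each surviving descendant doubles. Other surviving coefficients are unchanged. In particular, $M$ at most doubles.*

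**Proof:** Follow the conditional expectation of $G$ along the computation path. If $v$ is reached with probability $p_v$, the increment at $v$ is $y_vc_v/p_v$. The indicator of reaching $v$ is $p_v\prod_u(1\pm y_u)$, where $u$ ranges over the proper ancestors of $v$. Hence

$$G=E[G]+\sum_vc_vy_v\prod_{u\text{ above }v}(1\pm y_u).$$

This proves part 1 and the first claim of part 2. Each $c_v$ is a signed sum of leaf probabilities, so it is a multiple of $2^{-d}$. Finally, fixing $y_v=a$ replaces $c_u$ by $c_u+a\hat G(\{u,v\})$, which gives part 3. ■

## 4 The greedy algorithm

Suppose a variable divides a sample into fractions $p_+,p_-$ with mean labels $m_+,m_-$. Its Gini gain is proportional to $p_+p_-(m_+-m_-)^2$. We call the square root of this expression its *score*, which is zero if one side is empty. Figure 1 gives the algorithm for a fixed $\eta\in(0,1/2]$.

> **Grow**$(S,L)$
> ($S$ is a labeled sample and $L$ is the remaining depth)
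>
> 1. **if** $L=0$ or all variables are fixed, **return** a leaf with the majority label of $S$
> 2. Compute the score on $S$ of each variable not yet fixed
> 3. Draw $\tau$ uniformly from $[1-\eta,1]$
> 4. Choose $x_i$ uniformly among the variables whose score is at least $\tau$ times the largest score
> 5. **return** the tree with root $x_i$ and subtrees **Grow**$(S_{x_i=a},L-1)$ for $a=-1,1$
>
> Figure 1: CART with near-ties broken at random.

On a subcube $\rho$ with the uniform distribution, the *exact* score of $x_i$ is $|E[fx_i\mid\rho]|$. Every strictly concave impurity function, including entropy, ranks the variables in this same order.

For a read-once target and exact scores, the path of a uniform input through the greedy tree is the following *query process*. Its state is the current restricted tree, with coefficients $c_v$ and maximum $M$. If $M=0$, it halts. Otherwise it draws $\tau$, chooses $v$ uniformly from the set of *candidates* $\{v:|c_v|\ge\tau M\}$, and fixes $y_v$ to a uniform answer.

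A node of the original tree is *live* if it belongs to the current tree. It is *exposed* if it, or one of its descendants in the original tree, has been queried. Every ancestor of an exposed node is exposed. The live exposed nodes are those which the process has skipped.

## 5 Returning to the root

Fix an integer $h\ge1$. Call a step *big* if it exposes at least $h$ new nodes or deletes at least $h$ live exposed nodes.

**Lemma 3** *If the candidate set $\mathcal C$ contains disjoint chains $A_1,\dots,A_k$, then the step is big with probability at least*

$$\frac{|A_1|+\dots+|A_k|-2hk}{2|\mathcal C|}.$$

**Proof:** On each chain, the exposed nodes lie above the unexposed ones. Set aside the lowest $h$ exposed nodes and the highest $h$ unexposed nodes, or all of a kind if there are fewer than $h$.

Querying a remaining unexposed node exposes at least $h$ nodes above it. A remaining exposed node has at least $h$ live exposed nodes in one of its subtrees. Querying it deletes them with probability $1/2$. ■

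The next lemma is the main step. Its constants do not depend on $h$ or on the tree.

**Lemma 4** *Let $B=\lceil\log(20/\eta)\rceil+2$ and $p=40^{-(B-2)}/1440$. Start the process in any state with $M>0$, and let $r$ be the root of the current tree. Define*

$$\Phi=h\cdot\mathbf 1[r\text{ is queried within }B\text{ steps}]+\mathbf 1[\text{a big step occurs within }B\text{ steps}].$$

*Then $E[\Phi]\ge p$.*

**Proof:** We follow a sequence of favorable events. If $r$ is queried at any point, then $\Phi\ge1$ and no further events are needed.

*Raising the root.* With probability at least $1/40$, a step has $\tau\ge1-\eta/20$ and either queries $r$ or increases $|c_r|$ by the magnitude of the queried coefficient. In the second case $|c_r|$ grows by at least $(1-\eta/20)M$, while $M$ at most doubles. The deficit $\delta=1-|c_r|/M$ therefore becomes at most $\delta/2+\eta/40$. After $B-2$ such steps,

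$$|c_r|\ge(1-0.1\eta)M.$$

It remains to show that from such a state, the last two steps contribute at least $1/1440$ to the expectation. Rescale the coefficients so that $M=1$.

*Removing the competitors.* With probability $1/10$ the next threshold satisfies $\tau\le1-0.9\eta$. Fix such a $\tau$ and let $\mathcal C$ be the candidate set. Call a candidate *heavy* if it has at least $8h$ proper descendants in $\mathcal C$.

Suppose at least half the candidates are heavy. The heavy candidates with no heavy proper descendant have disjoint sets of descendants, so there are $k\le|\mathcal C|/(8h)$ of them. Every heavy candidate lies on the path to one of these. Thus the heavy candidates can be partitioned into $k$ chains, and Lemma 3 gives a big step with probability at least $1/8$.

Otherwise, with probability at least $1/4$, the process chooses a candidate $v$ that is not heavy, and either $v=r$ or the answer increases $|c_r|$ by $|c_v|$. In the latter case, using primes for the new state,

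$$2-1.1\eta\le|c'_r|\le M'\le2.$$

*The last step.* The next cutoff $\tau'M'$ is uniform on $[(1-\eta)M',M']$. This interval has length at most $2\eta$ and contains

$$I=[2-1.8\eta,\;2-1.1\eta].$$

So the cutoff lies in $I$ with probability at least $1/3$. Suppose it does. Then $r$ is a candidate. A node incomparable with $v$ still has coefficient of magnitude at most $1<2-1.8\eta$, so it is not a candidate. A descendant of $v$ is a candidate only if its previous coefficient had magnitude at least $1-0.9\eta$. Such a node belonged to $\mathcal C$, so there are fewer than $8h$ of them.

The candidates therefore consist of a chain $A$ of ancestors of $v$, including $r$, and fewer than $8h$ other nodes. If $|A|\le4h$, then $r$ is chosen with probability at least $1/(12h)$. If $|A|>4h$, Lemma 3 gives a big step with probability at least

$$\frac{|A|-2h}{2(|A|+8h)}\ge\frac1{12}.$$

In both cases the conditional expectation of $\Phi$ is at least $1/12$. The last two steps thus contribute at least

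$$\frac1{10}\min\Big\{\frac18,\ \frac14\cdot\frac13\cdot\frac1{12}\Big\}=\frac1{1440}.\qquad\blacksquare$$

**Theorem 5** *There is a constant $C_0=C_0(\eta)$ with the following property. Consider a read-once tree of depth at most $d$. Let $\kappa\ge1$, $0<\epsilon\le1/2$ and $L\ge C_0\kappa(d+\log(1/\epsilon))$. If every run of the query process exposes at most $\kappa L$ nodes in its first $L$ steps, then the process halts within $L$ steps with probability at least $1-\epsilon$.*

**Proof:** Set $h=\lceil16\kappa B/p\rceil$. Divide the steps into $m=\lfloor L/B\rfloor\ge L/(2B)$ rounds of length $B$. Let $X_i=\Phi/(2h)$ for round $i$, or $X_i=1$ if the process has halted before that round. Then $0\le X_i\le1$. By Lemma 4, the expectation of $X_i$ given the past is at least $\mu=p/(2h)$.

The inequality $e^{-x}\le1-(1-e^{-1})x$ on $[0,1]$ gives $E[e^{-\sum X_i}]\le e^{-(1-e^{-1})m\mu}$. By Markov's inequality,

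$$\Pr\Big[\sum_iX_i\le m\mu/2\Big]\le e^{-m\mu/8}\le\exp\Big(-\frac{Lp}{32Bh}\Big).\tag{1}$$

Suppose the process has not halted after $L$ steps. Querying the current root reduces the depth of the current tree, so this happens at most $d$ times. Each node is exposed at most once and deleted at most once, so there are at most $2\kappa L/h$ big steps. Hence, provided $L\ge8Bhd/p$,

$$\sum_iX_i\le\frac d2+\frac{\kappa L}{h^2}\le\frac{Lp}{8Bh}\le\frac{m\mu}2.$$

Taking $C_0$ to be a large multiple of $B^2/p^2$ ensures this condition and makes (1) at most $\epsilon$. ■

A step exposes at most $d$ nodes, so we can always take $\kappa=d$. Once the process halts, the target is constant on the current subcube and further splits do no harm.

**Corollary 6** *For every read-once tree of depth $d$, **Grow** with exact scores and majority labels has expected error at most $\epsilon$ at depth $O(d(d+\log(1/\epsilon)))$.*

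The deterministic rule has no such guarantee, as we show in Appendix C.

**Proposition 7** *For every $k\ge2$ there is a read-once tree of depth $9k+1$ on which splitting on the largest exact score, with ties broken by smallest index, has error at least $1/4$ at every depth up to $2^k$.*

## 6 Random leaves allow few skipped nodes

We now show that random labels permit a constant $\kappa$. Fix a $b$-partition of $T$ and label its blocks at random. All constants in this section may depend on $b$.

If a node $v$ has $2^{a(v)}$ leaves below it, call $a(v)$ its *height*. Let $D_v$ be the sum of the labels in its $+1$ subtree minus the sum in its $-1$ subtree, and put $Z_v=2^{-a(v)/2}D_v$.

The $Z_v$ are the inner products of the label vector $\sigma$ with orthonormal vectors. Also $E[e^{\langle w,\sigma\rangle}]\le e^{b\|w\|^2/2}$ for every vector $w$, by Cauchy–Schwarz within each block. For a set $V$ of nodes and independent standard Gaussians $\gamma_v$, it follows that

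$$E\exp\Big(\sum_{v\in V}\frac{Z_v^2}{4b}\Big)=E\exp\Big(\sum_{v\in V}\frac{\gamma_vZ_v}{\sqrt{2b}}\Big)\le E\exp\Big(\sum_{v\in V}\frac{\gamma_v^2}4\Big)=2^{|V|/2}.\tag{2}$$

If a node $w$ is live and unexposed, its entire subtree is intact. Earlier queries have only changed the probability of reaching it. So for some $\lambda>0$,

$$c_u=\lambda D_u\quad\text{for every node }u\text{ in the subtree of }w.\tag{3}$$

**Lemma 8** *There is a constant $\kappa=\kappa(b)$ such that for every $L\ge1$, with probability at least $1-2^{-L}$ over the labels, every run exposes at most $\kappa L$ nodes in its first $L$ steps.*

**Proof:** Querying an unexposed node $v$ exposes a path from its highest unexposed ancestor down to $v$. Call this path a *segment* with *bottom* $v$. Since $v$ was a candidate and $\eta\le1/2$, equation (3) gives

$$|D_u|\le2|D_v|\quad\text{for every }u\text{ on the segment}.\tag{4}$$

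The exposed nodes thus form an ancestor-closed set $\mathcal E$, partitioned into at most $L$ segments satisfying (4). We take a union bound over all such configurations. There are at most $4^m$ ancestor-closed sets of size $m$. Each has at most $2^m$ partitions into segments, since a partition is determined by the top nodes of its segments. Fix one configuration of size $m$.

Let $u$ lie $i$ levels above the bottom $v$ of its segment. Call $u$ *simple* if $i\ge1$, $2^i\ge b$, and the child of $u$ off the segment is not in $\mathcal E$. Any such child in $\mathcal E$ is the top of another segment. Hence at least $m-(2+\log b)L$ nodes are simple.

The off-segment subtrees of the simple nodes are pairwise disjoint and contain no node of $\mathcal E$. Each has at least $b$ leaves, so it is a union of blocks. Reveal all labels outside these subtrees, and then reveal the subtrees in increasing order of height.

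When we reach the subtree belonging to $u$, we already know $D_v$ and the label sum under the other child of $u$. Condition (4) confines the new label sum to at most $4|D_v|+1$ integers. This sum involves at least $2^{a(u)-1}/b$ independent signs. By the Littlewood–Offord inequality, (4) holds for $u$ with conditional probability at most

$$w_u=6\sqrt b\,(1+|Z_v|)\,2^{-i/2}.$$

The number $w_u$ is known before this subtree is revealed. Let $\Omega$ be the product of the $w_u$, and let $F$ be the event that (4) holds at every simple node. Successive conditioning gives $E[\mathbf 1_F/\Omega]\le1$. By Cauchy–Schwarz,

$$\Pr[F]\le E[\Omega]^{1/2}.\tag{5}$$

Consider a segment with $k\ge1$ simple nodes. Their distances from the bottom are distinct, so they sum to at least $k^2/2$. For a constant $C_1$ and all $z\ge0$,

$$\frac{1+z}{\sqrt k}\le1+\frac z{\sqrt k}\le C_1e^{z^2/(4bk)}.$$

The factor contributed by this segment to $\Omega$ is therefore at most

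$$(6C_1\sqrt{bk})^k\,2^{-k^2/4}\,e^{Z_v^2/(4b)}\le C_2\,2^{-10k}\,e^{Z_v^2/(4b)},$$

where $C_2\ge1$ does not depend on $k$. The last bound also holds for a segment with no simple nodes.

Multiply over the segments and apply (2) to their bottoms. With (5) and the count of simple nodes, this gives $\Pr[F]\le C_3^L2^{-5m}$ for a constant $C_3$. The total failure probability is at most

$$\sum_{m>\kappa L}8^mC_3^L2^{-5m}\le2^{-L}$$

for a sufficiently large constant $\kappa$. ■

We also need the largest coefficient to be a noticeable part of the total. The following lemma is proved in Appendix A.

**Lemma 9** *Let $d,L=O(\log n)$. There is $\Lambda=O(\log^6n)$ such that, with probability at least $1-1/n$ over the labels, every state reachable within $L$ steps satisfies*

$$\sum_{u\text{ live}}c_u^2\le\Lambda M^2.\tag{6}$$

## 7 Learning in the complete and uniform models

The actual target need not be read-once. When $2^d\gg n$, each variable labels many nodes. We show that along a typical path these repetitions barely affect the scores.

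Consider a state of the query process for $g$ with $M>0$, reached by queries $v_1,\dots,v_t$ and answers $a_1,\dots,a_t$. Let $H$ be the set of live nodes with $|c_u|\ge n^{-1/5}M$. We say that $(\pi,\xi)$ is *faithful* to this state if:

1. $\pi$ is injective on $H\cup\{v_1,\dots,v_t\}$;
2. on the subcube $\rho=\{x:x_{\pi(v_j)}=\xi_{v_j}a_j\text{ for all }j\}$, the exact score of $x_{\pi(u)}$ is within $2n^{-1/20}M$ of $|c_u|$ for each $u\in H$, and every other free variable has exact score at most $2n^{-1/20}M$.

The next lemma is proved in Appendix B.

**Lemma 10** *Fix the labels and a state with $M>0$ that satisfies (6) and is reached within $L=O(\log n)$ steps. Then $(\pi,\xi)$ is faithful to it with probability at least $1-n^{-1/5}\log^{O(1)}n$.*

We can now prove the main theorem.

**Theorem 11** *Fix $c>0$, $\eta\in(0,1/2]$ and $\nu\in[0,1/2)$. There are constants $C,C'$ such that the following holds for all sufficiently large $n$, all $d\le c\log n$, and all $\epsilon\in[n^{-1/50},1/2]$.*

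*Draw $f$ from the complete or the uniform model. Let $S$ consist of $\lceil(2^d\epsilon^{-1}\log n)^{C'}\rceil$ uniform examples of $f$, with each label flipped independently with probability $\nu$. Set*

$$L=\lceil C(d+\log(1/\epsilon))\rceil.$$

*With probability at least $1-\epsilon$ over the target, the sample and the algorithm's choices, **Grow**$(S,L)$ returns a decision tree with error at most $\epsilon$ with respect to $f$ under the uniform distribution. It runs in time polynomial in $n$.*

**Proof:** Generate $f$ as in Lemma 1. Take $\kappa\ge1$ from Lemma 8 and $C=\max\{4,4C_0\kappa\}$. Then $L=O(\log n)$ and $2^{-L}\le\epsilon^2/4$. Outside an event of probability $\epsilon^2/4+2/n$, the conclusions of Lemmas 1, 8 and 9 hold. Fix such labels. By Theorem 5, the query process for $g$ halts within $L$ steps except with probability $\epsilon^2/4$.

*Accuracy of the sample.* Put $\zeta=\epsilon^2/\log^8n$. There are at most $(2n+1)^L$ subcubes with at most $L$ fixed variables. By Hoeffding's inequality, $O(\alpha^{-2}L\log n)$ examples estimate the mass and the expected label contribution of each to within $\alpha$, except with probability $1/n$. Take $\alpha$ to be a small constant multiple of $\zeta2^{-d-L}$. The stated sample size suffices for large $C'$.

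Noise multiplies every conditional mean by $1-2\nu$. Dividing the scores by this factor does not affect the algorithm. After doing so, all empirical scores are within $\zeta2^{-d}$ of the exact ones. Also, the majority label is correct on each of these subcubes on which $f$ is constant.

*The coupling.* Let $x$ be a fresh uniform input. Given $\pi$, $\xi$ and the sample, we couple the path of $x$ in **Grow** with the query process for $g$, one step at a time. If the coupling fails, the query process continues on its own. Its law is therefore independent of $(\pi,\xi)$. By Lemma 10, the probability that it visits a state to which $(\pi,\xi)$ is not faithful is at most $n^{-1/5}\log^{O(1)}n$.

Suppose the sample is accurate, the two processes have agreed so far, and $(\pi,\xi)$ is faithful to the current state. Since $M\ge2^{-d}$, each empirical score is within $\Delta M$ of the corresponding $|c_u|$, or of zero for variables not assigned to $H$, where

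$$\Delta=2n^{-1/20}+\zeta.$$

Use the same $\tau$ in both processes. Their candidate sets correspond under $\pi$ unless some $|c_u|/M$ lies within $2\Delta$ of $\tau$. By (6), at most $16\Lambda$ nodes have $|c_u|\ge M/4$. So this exception has probability at most $64\Lambda\Delta/\eta$.

When the candidate sets correspond, choose corresponding candidates $v$ and $x_{\pi(v)}$. The value $\xi_vx_{\pi(v)}$ is a fresh uniform bit, and we use it as the answer in the query process.

Over $L$ steps, the coupling fails with probability at most

$$\frac1n+n^{-1/5}\log^{O(1)}n+O(\Delta\log^7n)=o(\epsilon^2),$$

because $\epsilon^2\ge n^{-1/25}$.

*The error.* Suppose the coupling succeeds and the query process halts. Then $g$ is constant given the answers, so $f$ is constant on the corresponding subcube. The greedy tree therefore labels $x$ correctly.

Adding the failure probabilities, the expected error of the hypothesis is at most $\epsilon^2$. Markov's inequality gives the claimed guarantee. The hypothesis has at most $2^L$ leaves, and each node is processed in time polynomial in $n$ and $|S|$. Both $2^L$ and $|S|$ are polynomial in $n$. ■

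## 8 Conclusions and Future Work

With an arbitrarily small random tolerance, greedy splitting learns a typical log-depth tree at the cost of a constant factor in depth. Several questions remain.

- Does Theorem 11 hold for $\eta=0$? Our constant $C$ grows polynomially in $1/\eta$.
- What is the smallest possible depth constant?
- Can the feature subsampling of random forests take the place of the tolerance?
- Does the linear depth bound extend to the balanced model of [11], or to arbitrary tree shapes with random leaves?

## A Proof of Lemma 9

We first show that, with probability at least $1-1/n$, every subtree $T'$ of $T$ satisfies

$$\sum_{u\in T'}D_u^2\le O(\log^4n)\max_{u\in T'}D_u^2.\tag{7}$$

Choose $t$ with $\log^2n\le2^t<2\log^2n$, and let $a$ be the height of $T'$. If $2^{a-t}<16b$, then $T'$ has $O(\log^2n)$ nodes and (7) is immediate. Assume otherwise.

By (2) for single nodes and a union bound, all nodes of $T$ have $Z_u^2=O(\log n)$, except with probability $1/(2n)$. Summing level by level then gives

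$$\sum_{u\in T'}D_u^2=O(a2^a\log n).$$

Now consider the $2^t$ nodes lying $t$ levels below the root of $T'$. Their values $D_u$ are independent, and each is a signed sum over at least $2^{a-t}/b\ge16$ blocks. The Littlewood–Offord inequality gives

$$\Pr\Big[|D_u|\le\tfrac18\sqrt{2^{a-t}/b}\Big]\le\frac14+\frac14.$$

So one of them has $D_u^2\ge2^{a-t}/(64b)$, except with probability $2^{-\log^2n}$. A union bound over the subtrees proves (7).

After at most $L$ steps, at most $dL$ nodes are exposed. The live unexposed nodes form at most $dL+1$ intact subtrees. By (3) and (7), each such subtree contributes $O(\log^4n)M^2$ to the sum in (6). Each live exposed node contributes at most $M^2$. This proves the lemma. ■

## B Proof of Lemma 10

Reveal $\pi$ one node at a time, with ancestors before descendants. At each node, any given variable has conditional probability at most $1/(n-d)\le2/n$. By (6), $|H|\le\Lambda n^{2/5}$. The first condition of faithfulness therefore fails with probability at most

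$$(\Lambda n^{2/5}+L)^2/n=n^{-1/5}\log^{O(1)}n.$$

Suppose the queried nodes have distinct variables, and let $G$ be the current restriction of $g$. On $\rho$ we have

$$f(x)=\sum_S\hat G(S)\prod_{u\in S}\xi_ux_{\pi(u)},$$

where $S$ ranges over chains of live nodes. The variables on a chain are distinct. Hence, for a free variable $x_i$,

$$E[fx_i\mid\rho]=\sum_{u\in H:\,\pi(u)=i}\xi_uc_u+Y_i+R_i.$$

Here $Y_i$ is the corresponding sum over live nodes outside $H$. The term $R_i$ collects the chains of size at least two in which one node has variable $x_i$ and all the others have variables fixed by $\rho$. Set $R_i=0$ if the queried variables are not distinct.

Since the signs are independent,

$$E\sum_iY_i^4\le\sum_{u\notin H}c_u^4+\frac6n\Big(\sum_uc_u^2\Big)^2\le\big(\Lambda n^{-2/5}+6\Lambda^2/n\big)M^4.$$

By Markov's inequality, all $|Y_i|\le n^{-1/20}M$ except with probability $n^{-1/5}\log^{O(1)}n$.

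To bound the $R_i$, condition on $\pi$ and on the signs of the queried nodes. The sign products belonging to different chains are orthogonal, and each chain contributes to at most one $R_i$. A chain of size $k$ contributes only if $k-1$ of its nodes match the variables of $k-1$ distinct queried nodes. Over $\pi$, this has probability at most $k(2L/n)^{k-1}$.

There are at most $d^{k-1}$ chains of size $k$ with a given lowest node. Lemma 2 and (6) now give

$$E\sum_iR_i^2\le\Lambda M^2\sum_{k\ge2}k(2Ld/n)^{k-1}\le\frac{M^2\log^{O(1)}n}{n}.$$

Thus all $|R_i|\le n^{-1/20}M$ except with probability $n^{-9/10}\log^{O(1)}n$. Together with injectivity, these bounds give the second condition of faithfulness. ■

## C Proof of Proposition 7

Let $N$ be a complete read-once tree of depth $5k$ in which sibling leaves have opposite labels. It has mean zero, and its first-order coefficients have magnitude at most $2^{1-5k}$.

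A *gadget* consists of a root and, for each answer $a$ at that root, a path of $3k$ nodes. If all answers on that path are $+1$, the output is $a$. Any answer $-1$ leads to a copy of $N$. The target is a complete *top tree* of depth $k$ with a gadget at each leaf. All variables are distinct. Give the path nodes the smallest indices, in increasing order down each path.

Call a gadget *open* if its root has been queried and it has not yet been reduced to a copy of $N$. Every gadget that is not open has mean zero. We follow the deterministic rule, maintaining that no top node has been queried and at most one gadget is open. Under this condition, nodes in copies of $N$ have score at most $2^{1-6k}<2^{-4k}$.

If no gadget is open, all top nodes have score zero. An untouched gadget has score $2^{-4k}$ at its root and half that at its path nodes. So the rule opens a gadget, as long as an untouched one remains.

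Suppose one gadget is open and its first $i<3k$ path nodes have been answered $+1$. Its remaining path nodes and its ancestors in the top tree all have score $2^{i-4k}$. No node has a larger score, and other path nodes have smaller scores. The rule therefore queries the next path node of the open gadget.

For all but a $2^k\cdot2^{-3k}$ fraction of inputs, every gadget has an answer $-1$ on its selected path. On these inputs the condition is maintained for $2^k$ steps, so the conditional mean of the target has magnitude at most $2^{-k}$. At every depth up to $2^k$, the error is therefore at least

$$\tfrac12(1-2^{-2k})(1-2^{-k})\ge\tfrac14.\qquad\blacksquare$$
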